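# ON THE SQUARE ROOT THRESHOLD FOR THE ASYMPTOTIC NORMALITY OF THE OPTIMUM OF A BLOCK-STRUCTURED RANDOM PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study linear and mixed integer programs of the form

$$
\begin{gathered}
\mu=\max\Big(\sum_v c_v'x_v-\sum_e q_e'y_e\Big),\\
A_vx_v\le b_v,\qquad A_{eu}x_u+A_{ev}x_v\le b_e+y_e,\qquad y_e\ge 0,
\end{gathered}\tag{1.1}
$$

where $v$ runs over the $n$ vertices and $e=uv$ over the edges of a graph $G$. Each vertex carries a block $x_v$ of variables, any of which may be required to be integers. Each edge carries linking constraints, which may be violated at a price. All coefficients may be random. We assume throughout that the degrees of $G$ are bounded, that the data of different blocks are independent, and that a single block or edge contributes a bounded amount to the objective. Our question is this: for which graphs must $\mu$ be asymptotically normal, whatever the coefficients and their distributions?

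The distribution of the optimum was first investigated by TINTNER [1] and BABBAR [2]. PRÉKOPA [3] proposed to reduce the optimum of a large program to a sum of random variables. He assumed that the optimal basis is preserved with high probability and that the remainder is negligible, and he warned that the second assumption can easily fail. Later limit theorems concern programs of fixed size [4] or particular problems, such as matchings and related problems on sparse graphs [5], [6] and the assignment problem [7]. We make neither of Prékopa's assumptions. Instead we ask when the graph alone guarantees that the reduction to a sum is possible.

Call a set $U$ of vertices *$\varphi$-linked* if at least $\varphi(k)$ edges must be removed to separate any $k\le |U|/2$ of its vertices from the rest of $U$. For programs whose optimum has variance of order $n$ we prove the following.

* If, for every $c>0$, the graphs eventually contain no $c\sqrt k$-linked set of $cn$ or more vertices, then the optimum is asymptotically normal (Theorem 1).
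* If, for some $c>0$ and $\beta>1$, they contain $c\sqrt k\,(1+\log k)^\beta$-linked sets of $cn$ or more vertices, then they carry linear programs whose optimum is not asymptotically normal. Its standardized law can be brought as close as we please to that of the absolute value of a normal variable (Theorem 3).
* On the borderline, normality holds if for every $r$ the graph can be broken into pieces of at most $r$ vertices by removing $Mn/\sqrt r$ edges, where $M=o(\sqrt{\log\log n})$ does not depend on $r$. This covers planar graphs and graphs with a fixed excluded minor. The symbol $o$ cannot be replaced by $O$ (Theorems 2 and 4).

Thus the exponent $1/2$ is critical for arbitrary graphs of bounded degree. No symmetry, local limit or geometric embedding is required.

The comparison of a boundary with the square root of a volume originates in the argument of IMRY and MA [8] for the random field Ising model. For two-dimensional lattices it was made rigorous by AIZENMAN and WEHR [9], and CHATTERJEE [10], [11] obtained a quantitative form and a central limit theorem for that model. Recently SU [12] treated the fluctuations of planar Euclidean tours through a refinement of the Efron–Stein inequality and a boundary estimate. Theorem 2 belongs to this circle of ideas, and we claim no novelty for the two-dimensional mechanism itself. What is added here is the treatment of arbitrary graphs, the exact order $\sqrt{\log\log n}$, and above all the converse. The proofs of long range order in three dimensions by IMBRIE [13] and by DING and ZHUANG [14] rely on the geometry of lattice contours. Theorem 3 uses only an isoperimetric inequality, although the program it constructs is not the Ising model itself.

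In § 2 we fix the assumptions and decompose the optimum. The normal limit theorems are proved in § 3 and the converse theorems in § 4. In § 5 they are applied to particular structures.

Two restrictions should be noted. We have no complete criterion between the orders $\sqrt k$ and $\sqrt k(\log k)^\beta$. Also, the number of variables in a block is unrestricted. This strengthens Theorems 1 and 2, but the proof of Theorem 3 makes use of it. The programs of Theorem 4 have one variable per block.

## 2 Programs on a graph

Let $V$ be the vertex set of $G$, and let all degrees be at most $d$. For $S\subset V$ we write $\partial S$ for the set of edges with exactly one end in $S$. Let $\xi_v$, $v\in V$, be independent random elements with arbitrary distributions, and put $\xi_S=(\xi_v)_{v\in S}$.

By a *program on $G$* we mean a problem (1.1) in which the data of block $v$ are measurable functions of $\xi_v$, and those of the edge $uv$ are measurable functions of $\xi_u,\xi_v$. We require the following for all values of the data.

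1. The feasible set $X_v$ of each block is nonempty and compact, and $|c_v'x_v|\le1$ on $X_v$.
2. We have $q_e\ge0$, and the penalty $q_e'(A_{eu}x_u+A_{ev}x_v-b_e)_+$ is at most $1$ on $X_u\times X_v$.

Any other fixed bounds can be reduced to these by scaling the objective.

Let $\mu[S]$ be the optimum of the subprogram formed by the blocks and edges inside $S$. It depends only on $\xi_S$. With $\kappa=d+2$ we have

$$
\text{changing one }\xi_v\text{ changes }\mu\text{ by at most }\kappa,\tag{2.1}
$$

$$
\mu-\mu[S]-\mu[V\setminus S]\text{ lies in a fixed interval of length }|\partial S|.\tag{2.2}
$$

To see (2.1), replace $x_v$ in an optimal solution by any point of the new $X_v$. To see (2.2), drop the penalties on $\partial S$.

We shall use the inequalities for bounded differences [15]. If a function $Y$ of independent elements changes by at most $a_i$ when the $i$th element is altered, and $a^2=\sum a_i^2$, then

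$$
\operatorname{Var}Y\le \frac{a^2}4,\qquad \mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2a^2/8},\qquad \mathbb P(|Y-\mathbb EY|\ge t)\le2e^{-2t^2/a^2}.\tag{2.3}
$$

In particular $\mathbb E|Y-\mathbb EY|^3\le Ca^3$ with an absolute constant $C$.

In place of a Taylor expansion we use the Hoeffding decomposition [16],

$$
\mu=\sum_{T\subset V}\mu_T,\qquad w(T)=\mathbb E\mu_T^2 .
$$

Here $\mu_T$ depends only on $\xi_T$ and has mean zero with respect to each $\xi_v$, $v\in T$. The terms are orthogonal. If $\mathbb E_S$ denotes integration over $\xi_S$, then $\mu-\mathbb E_S\mu$ is the sum of those $\mu_T$ for which $T$ meets $S$. Writing $\sigma^2=\operatorname{Var}\mu$, we obtain from (2.1)

$$
\sigma^2\le\sum_T|T|\,w(T)=\sum_v\mathbb E(\mu-\mathbb E_v\mu)^2\le\kappa^2n.\tag{2.4}
$$

If $T$ meets both $S$ and $V\setminus S$, then $\mu_T$ is also the corresponding component of the difference in (2.2). Therefore

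$$
\sum_{T\text{ meets }S\text{ and }V\setminus S}w(T)\le|\partial S|^2.\tag{2.5}
$$

For a partition $\mathcal P$ of $V$, let $\nu_{\mathcal P}(T)$ be the number of parts meeting $T$. Then

$$
\mu-\mathbb E\mu=\sum_{P\in\mathcal P}\big(\mathbb E(\mu\mid\xi_P)-\mathbb E\mu\big)+\rho,
\qquad
\mathbb E\rho^2=\sum_{\nu_{\mathcal P}(T)\ge2}w(T).\tag{2.6}
$$

The leading term is a sum of independent random variables, orthogonal to $\rho$.

We consider sequences of graphs $G_n$ with a common degree bound $d$, where the number of vertices $n$ runs through an infinite set of integers. Such a sequence is called *normal* if every sequence of programs on it with $\liminf\sigma^2/n>0$ satisfies

$$
\mathbb P\Big(\frac{\mu-\mathbb E\mu}{\sigma}<x\Big)\to\Phi(x),\qquad-\infty<x<\infty,\tag{2.7}
$$

where $\Phi$ is the standard normal distribution function.

In the present notation, $U$ is $\varphi$-linked if

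$$
|\partial S|\ge\varphi(|S\cap U|)\quad\text{for all }S\subset V\text{ with }1\le|S\cap U|\le|U|/2.\tag{2.8}
$$

For $M\ge1$ we call $G$ *$M$-fragmentable* if for every real $r\ge1$ there is a partition of $V$ into parts of at most $r$ vertices, with at most $Mn/\sqrt r$ edges joining different parts.

## 3 Limit distribution theorems for programs with small cuts

This section uses only the properties (2.1) and (2.2).

**LEMMA 1** *Suppose that $\liminf\sigma^2/n>0$, and that there are partitions whose largest part has $o(n)$ vertices and for which $\mathbb E\rho^2=o(n)$. Then (2.7) holds.*

*Proof.* By (2.3), the absolute third moments of the independent terms in (2.6) add up to at most $C\kappa^3\sum_P|P|^{3/2}=o(n^{3/2})$. Their variances add up to $\sigma^2-o(n)$. Lyapunov's theorem applies to their sum, and $\rho/\sigma$ tends to $0$ in probability. $\square$

**THEOREM 1** *Let $0<\eta<1$, and suppose that no set of at least $\eta n$ vertices of $G$ is $\eta\sqrt k$-linked. Then there is a partition into parts of fewer than $\eta n$ vertices such that, for every program on $G$,*

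$$
\mathbb E\rho^2\le\eta^2\big(1+\log_2(1/\eta)\big)\,n.
$$

*If for each $\eta$ the hypothesis holds for all large $n$, then the sequence $G_n$ is normal.*

*Proof.* Begin with the single part $V$. As long as some part $U$ has at least $\eta n$ vertices, choose $S$ such that $P=S\cap U$ satisfies $1\le|P|\le|U|/2$ and $|\partial S|<\eta\sqrt{|P|}$. Replace $U$ by $P$ and $U\setminus P$.

A set $T$ which meets two final parts meets both $S$ and $V\setminus S$ at some step. By (2.5) and (2.6), $\mathbb E\rho^2\le\eta^2\sum|P|$, the sum being taken over all steps. Whenever a vertex falls into $P$, the part containing it is at least halved. This can happen at most $1+\log_2(1/\eta)$ times, which proves the inequality. For the last assertion let $\eta\to0$ sufficiently slowly and use Lemma 1. $\square$

For a square grid the hypothesis of Theorem 1 fails, because the boundary of a piece has the same order as the fluctuations inside it. In this situation we use the fact that a bounded random variable cannot be very close to a sum of many small independent terms, unless its variance is small.

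**LEMMA 2** *There is an absolute constant $0<c_0\le1/4$ with the following property. Let $Y$ be a function of $p$ independent elements which has mean zero and changes by at most $1$ when one element is altered. Divide the elements into groups $Q$ of at most $q$ members, and put $\hat Y=\sum_Q\mathbb E(Y\mid\xi_Q)$. If*

$$
B\ge1,\qquad 0<\delta<1,\qquad |Y|\le B\sqrt p,\qquad q\le c_0\delta^4p/B^2,
$$

*then*

$$
\mathbb EY^2\le\delta p+2e^{72B^2/\delta^2}\,\mathbb E(Y-\hat Y)^2 .
$$

*Proof.* We have $\mathbb EY^2=\mathbb E\hat Y^2+\mathbb E(Y-\hat Y)^2$, so we may assume that $\mathbb E\hat Y^2>\delta p$. Put

$$
Y_Q=\mathbb E(Y\mid\xi_Q),\qquad \lambda=\frac{12B}{\delta\sqrt p}.
$$

Then $\lambda\sqrt q\le12\sqrt{c_0}\,\delta$. The $Y_Q$ are independent and centered, and (2.3) applies to $Y_Q$ with $a^2=|Q|$.

We use the inequality $e^u\ge1+u+u^2/2+u^3/6$, valid for all $u$, and $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$. For small $c_0$ they give

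$$
\log\mathbb Ee^{\lambda Y_Q}\ge\tfrac12\lambda^2\,\mathbb EY_Q^2-C\lambda^3\sqrt q\,|Q|
$$

with an absolute constant $C$. Summing over $Q$, and decreasing $c_0$ if necessary, we obtain

$$
\log\mathbb Ee^{\lambda\hat Y}\ge\lambda^2\delta p/4.
$$

On the other hand $\mathbb Ee^{2\lambda\hat Y}\le e^{\lambda^2p/2}$ by (2.3). By the Paley–Zygmund inequality, the event $e^{\lambda\hat Y}\ge\frac12\mathbb Ee^{\lambda\hat Y}$ therefore has probability at least

$$
\tfrac14e^{-\lambda^2p/2}=\tfrac14e^{-72B^2/\delta^2}.
$$

On this event

$$
\hat Y\ge\frac{\lambda\delta p}4-\frac{\log2}{\lambda}\ge2B\sqrt p,
$$

and so $\hat Y-Y\ge\sqrt p$. Consequently

$$
\mathbb E(Y-\hat Y)^2\ge\fr p4\,e^{-72B^2/\delta^2}\ge e^{-72B^2/\delta^2}\,\mathbb E\hat Y^2 ,
$$

and the assertion follows. $\square$

**LEMMA 3** *Let $M\ge1$ and $0<\delta<1$. Let $\mathcal P$ be a partition into parts of at most $r$ vertices, with at most $2Mn/\sqrt r$ edges between different parts. Let $\mathcal Q$ be a refinement of $\mathcal P$ whose parts have at most $c_0\delta^9r/M^4$ vertices.*

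*For $P\in\mathcal P$ let $Y_P$ be a function of $\xi_P$ and of further variables independent of $\xi_P$. Suppose that, for each value of the further variables, $Y_P$ has mean zero, changes by at most $1$ when one $\xi_v$, $v\in P$, is altered, and satisfies $|Y_P|\le|\partial P|$. Form $\hat Y_P$ with the parts of $\mathcal Q$ inside $P$ as groups, the further variables being held fixed. Then*

$$
\sum_P\mathbb EY_P^2\le2\delta n+2e^{72M^2/\delta^4}\sum_P\mathbb E(Y_P-\hat Y_P)^2.\tag{3.1}
$$

*Proof.* Write $p=|P|$. Since $\sum|\partial P|\le4Mn/\sqrt r$, the parts with $|\partial P|>Mp/(\delta\sqrt r)$ contain at most $4\delta n$ vertices. As $\mathbb EY_P^2\le p/4$, they contribute at most $\delta n$. A part with $|\partial P|^2\le\delta p$ contributes at most $\delta p$.

Every other part satisfies $\sqrt{\delta p}<|\partial P|\le Mp/(\delta\sqrt r)$. Hence $p>\delta^3r/M^2$ and $|Y_P|\le(M/\delta)\sqrt p$. For these parts Lemma 2 applies conditionally, with $B=M/\delta$. $\square$

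**THEOREM 2** *Let $G$ be $M$-fragmentable and $n\ge3$. For every program on $G$ there is a partition into parts of at most $\sqrt n$ vertices such that*

$$
\mathbb E\rho^2\le C\,n\Big(\frac{M^2}{\log\log n}\Big)^{1/4},\tag{3.2}
$$

*where $C$ depends only on $d$. Consequently a sequence of $M_n$-fragmentable graphs with $M_n=o(\sqrt{\log\log n})$ is normal.*

*Proof.* Let $0<\delta<1$, let $m\ge1$ be an integer, and put $\Lambda=M^4/(c_0\delta^9)\ge4$. Choose partitions according to the definition of fragmentability for $r=1,\Lambda,\dots,\Lambda^m$. Let $\mathcal P_i$ be the common refinement of those belonging to $\Lambda^i,\dots,\Lambda^m$. Then $\mathcal P_{i-1}$ refines $\mathcal P_i$. The parts of $\mathcal P_i$ have at most $\Lambda^i$ vertices, and at most $2Mn\Lambda^{-i/2}$ edges join different parts.

Write $\nu_i=\nu_{\mathcal P_i}$. Since $|T|\ge\nu_0(T)\ge\dots\ge\nu_m(T)$, it follows from (2.4) that for some $1\le i\le m$,

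$$
\sum_T\big(\nu_{i-1}(T)-\nu_i(T)\big)w(T)\le\frac{\kappa^2n}m.\tag{3.3}
$$

Fix this $i$. For $P\in\mathcal P_i$ let $\omega,\omega'$ be independent copies of $\xi_{V\setminus P}$, independent of $\xi_P$. Put

$$
g=\mu-\mathbb E_P\mu,\qquad Y_P=\frac{g(\xi_P,\omega)-g(\xi_P,\omega')}{2\kappa}.
$$

The terms $\mu[P]$ and $\mu[V\setminus P]$ cancel in $Y_P$, so $|Y_P|\le|\partial P|$ by (2.2). Together with (2.1), this shows that Lemma 3 applies to $\mathcal P_i$ and its refinement $\mathcal P_{i-1}$.

We evaluate the two sums in (3.1). First,

$$
4\kappa^2\,\mathbb EY_P^2=2\,\mathbb E\operatorname{Var}(g\mid\xi_P)=2\sum_{T\cap P\ne\emptyset,\ T\not\subset P}w(T).
$$

Next, let $\bar g$ be the sum of those $\mu_T$ for which $T$ meets at least two parts of $\mathcal P_{i-1}$ inside $P$. Then

$$
2\kappa(Y_P-\hat Y_P)=\bar g(\xi_P,\omega)-\bar g(\xi_P,\omega'),
$$

and the second moment of this difference is at most $2\mathbb E\bar g^2$. A given $T$ occurs in $\bar g$ for at most $\nu_{i-1}(T)-\nu_i(T)$ parts $P$. By (3.3), therefore, $\sum_P\mathbb E(Y_P-\hat Y_P)^2\le n/(2m)$. Thus (3.1) yields

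$$
\sum_{\nu_i(T)\ge2}\nu_i(T)w(T)\le2\kappa^2n\Big(2\delta+\frac{e^{72M^2/\delta^4}}m\Big).\tag{3.4}
$$

Now take $\delta=(144M^2/\log\log n)^{1/4}$. If $\delta\ge1$, or if $n$ is below any fixed bound, then (3.2) follows from (2.4) with the partition into single vertices. Otherwise $\Lambda=O((\log\log n)^5)$, and

$$
m=\Big\lfloor\frac{\log n}{2\log\Lambda}\Big\rfloor\ge(\log n)^{3/4}.
$$

The last fraction in (3.4) is then at most $(\log n)^{-1/4}\le\delta$, and the parts of $\mathcal P_i$ have at most $\sqrt n$ vertices. This proves (3.2). Normality follows from Lemma 1. $\square$

When $M$ is bounded, the terms of the approximating sum can be taken to be the optima of separate subprograms.

**COROLLARY** *Let the graphs $G_n$ be $M$-fragmentable with $M$ fixed, and let $r=r_n\to\infty$. Take any partitions $\mathcal P$ into parts of at most $r$ vertices with at most $Mn/\sqrt r$ edges between different parts. Then every sequence of programs on $G_n$ satisfies*

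$$
\operatorname{Var}\Big(\mu-\sum_{P\in\mathcal P}\mu[P]\Big)=o(n),
\qquad
\sigma^2=\sum_{P\in\mathcal P}\operatorname{Var}\mu[P]+o(n).\tag{3.5}
$$

*Proof.* The sum $\sum\mu[P]$ is itself the optimum of a program on $G$. Hence $F=(\mu-\sum\mu[P])/2$ has the properties (2.1) and (2.2), with suitable functions of $\xi_S$ in place of $\mu[S]$. In this proof $w$ refers to $F$.

Fix $\varepsilon>0$. Choose $\delta$ and $m$, independently of $n$, so that the right side of (3.4) is at most $\varepsilon n$. For large $n$ we have $r\ge\Lambda^{m+1}$. We may then include $\mathcal P$ in all the common refinements $\mathcal P_i$ without violating the bound $2Mn\Lambda^{-i/2}$. Thus (3.4) provides a refinement $\mathcal Q$ of $\mathcal P$, with parts of bounded size, such that

$$
\sum_{\nu_{\mathcal Q}(T)\ge2}\nu_{\mathcal Q}(T)w(T)\le\varepsilon n.
$$

Put $Y_P=(F-\mathbb E_PF)/\kappa$ for $P\in\mathcal P$. By (2.2) for $\mu$ we have $|Y_P|\le|\partial P|$. The last display gives $\sum_P\mathbb E(Y_P-\hat Y_P)^2\le\varepsilon n$. For any fixed $0<\delta_1<1$ and all large $n$, Lemma 3 yields

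$$
\operatorname{Var}F\le\sum_P\mathbb E(F-\mathbb E_PF)^2\le2\kappa^2n\big(\delta_1+\varepsilon e^{72M^2/\delta_1^4}\big).
$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $\delta_1\to0$. This proves the first relation. The second follows from it by (2.4) and the independence of the $\mu[P]$. $\square$

## 4 Linear programs with a non-normal optimum

Let $\Psi$ be the distribution function of

$$
\frac{|\zeta|-\sqrt{2/\pi}}{\sqrt{1-2/\pi}},
$$

where $\zeta$ is standard normal. We have $\Psi(-1.33)=0$, whereas $\Phi(-1.33)>0.09$.

We first describe a program, without reference to a graph, whose optimum can be computed explicitly. It consists of several layers of variables, each tied to an average of the next. The truncations in its solution resemble the recursion for the random field Ising model on a tree [17].

Let $U$ be a set of $N$ elements. Let $K_1,\dots,K_L$ be symmetric doubly stochastic matrices indexed by $U$, such that

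$$
\text{all entries of }K_j\text{ are at most }2^{-j},\qquad\text{all entries of }K_L\text{ equal }1/N.\tag{4.1}
$$

Let the components of $\xi=(\xi_u)_{u\in U}$ be independent and uniform on $[-1,1]$. For $\tau>2$ put

$$
t_j=\tau\,2^{-j/2}\sqrt{\log(j+1)},
$$

$$
\mu^*=\max_{x^0,\dots,x^L\in[-1,1]^U}\Big(\xi'x^0-\sum_{j=1}^Lt_j\,\|x^{j-1}-K_jx^j\|_1\Big).\tag{4.2}
$$

**LEMMA 4** *For every $\varepsilon>0$ there is a $\tau$ with the following property. For any sequence of problems (4.1)–(4.2) with $N\to\infty$ we have $\liminf N^{-1}\operatorname{Var}\mu^*>0$ and*

$$
\limsup_{N\to\infty}\ \sup_x\Big|\mathbb P\Big(\frac{\mu^*-\mathbb E\mu^*}{\sqrt{\operatorname{Var}\mu^*}}<x\Big)-\Psi(x)\Big|\le\varepsilon .
$$

*Proof.* Let $[h]_t$ be the point of $[-t,t]$ nearest to $h$. For vectors the operation is applied componentwise. If $|z|\le1$, then

$$
\max_{|x|\le1}\big(hx-t|x-z|\big)=(|h|-t)_++[h]_t\,z.
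$$

Define $h_0=\xi$ and $h_j=K_j[h_{j-1}]_{t_j}$. Eliminate $x^0,x^1,\dots$ from (4.2) in turn by the last formula. Since $h_L$ has equal components, we obtain

$$
\mu^*=D+|W|,\qquad D=\sum_{j=1}^L\sum_u\big(|h_{j-1}(u)|-t_j\big)_+,\qquad W=\sum_uh_L(u).\tag{4.3}
$$

We shall show that $D$ has small variance and that $W$ is close to $Z=\sum\xi_u$.

Each $h_{j-1}(u)$ is an odd function of $\xi$ and so has mean zero. Put $\Pi=K_{j-1}\cdots K_1$, the identity matrix if $j=1$. Altering $\xi_v$ changes $h_{j-1}(u)$ by at most $2\Pi(u,v)$. The matrix $\Pi$ is doubly stochastic with entries at most $2^{1-j}$, whence $\sum_v\Pi(u,v)^2\le2^{1-j}$. If $\chi_j(u)$ is the indicator of $|h_{j-1}(u)|>t_j$, then (2.3) gives

$$
\sum_{j,u}\mathbb E\chi_j(u)\le N\theta,\qquad \theta=2\sum_{j=1}^\infty(j+1)^{-\tau^2/4}.\tag{4.4}
$$

Note that $\theta\to0$ as $\tau\to\infty$.

All the functions involved are continuous and piecewise affine in $\xi$. Almost everywhere, the vectors $a_j^v=\partial h_j/\partial\xi_v$ satisfy

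$$
a_j^v=K_j\operatorname{diag}(1-\chi_j)\,a_{j-1}^v,
$$

where $a_0^v$ is the $v$th unit vector. Hence they are nonnegative, and $\sum_va_j^v(u)\le1$. Since $K_j$ preserves the sum of the components,

$$
\lambda_v:=\sum_{j,u}\chi_j(u)\,a_{j-1}^v(u)=1-\sum_ua_L^v(u)\in[0,1].
$$

It follows that

$$
\Big|\frac{\partial D}{\partial\xi_v}\Big|\le\lambda_v,\qquad\frac{\partial(Z-W)}{\partial\xi_v}=\lambda_v,\qquad\sum_v\lambda_v^2\le\sum_v\lambda_v\le\sum_{j,u}\chi_j(u).
$$

The uniform distribution on $[-1,1]^U$ satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$. Moreover $Z-W$ has mean zero. By (4.4), both $\operatorname{Var}D$ and $\mathbb E(Z-W)^2$ are at most $N\theta$. Thus (4.3) gives

$$
\mathbb E\big(\mu^*-\mathbb ED-|Z|\big)^2\le4N\theta.\tag{4.5}
$$

By the central limit theorem, the standardized distribution of $|Z|$ tends to $\Psi$, and $N^{-1}\operatorname{Var}|Z|\to(1-2/\pi)/3$. For small $\theta$, (4.5) therefore shows that $\operatorname{Var}\mu^*$ is of order $N$. It also shows that the standardized forms of $\mu^*$ and $|Z|$ have mean square difference $O(\theta)$. Since $\Psi$ is uniformly continuous, Chebyshev's inequality completes the proof. $\square$

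To place (4.2) on a graph, we must carry out the averaging along paths without overloading any edge. Let $U\subset V$. A *routing* of a matrix $K$ indexed by $U$ is a system of weights $\pi_\gamma\ge0$ on simple directed paths $\gamma$ of $G$ with both ends in $U$, such that the paths from $u$ to $u'$ have total weight $K(u,u')$. Paths of length zero are allowed. The *load* of an edge is the total weight of the paths which use it.

From now on $c>0$ and $\beta>1$ are fixed, and

$$
\varphi(k)=c\sqrt k\,(1+\log k)^\beta,\qquad\psi(k)=k/\varphi(k).
$$

The function $k^{1/4}(1+\log k)^{-\beta}$ is positive and eventually increasing. Hence there is a constant $C_1$ such that

$$
\psi(k)\le C_1(k/s)^{1/4}\psi(s),\qquad1\le k\le s.\tag{4.6}
$$

The next proof combines three known devices: the duality between flows and metrics [18], [19], the random partitions of [20], and a clustering step used in facility location [21].

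**LEMMA 5** *Let $U$ be $\varphi$-linked, $|U|=N$, and let $s$ be an integer with $2\le s\le N/2+1$. Then there is a symmetric doubly stochastic matrix $K$ indexed by $U$, with entries at most $1/s$, which has a routing with all loads at most $C\psi(s)$. The constant $C$ depends only on $\beta$. If $s>N/2$, all entries of $K$ may be taken equal to $1/N$.*

*Proof.* We call the vertices of $U$ terminals. By (2.8) they lie in one component of $G$, and we discard the other components.

To a partition of $U$ belongs the matrix which averages over each cell. Let $\mathcal K$ be the convex hull of these matrices, taken over all partitions whose cells have at least $s$ elements. Every member of $\mathcal K$ is symmetric and doubly stochastic, with entries at most $1/s$. If $s>N/2$, the only member has all entries $1/N$.

The routings of members of $\mathcal K$ form a compact convex set. By the minimax theorem and continuity, it suffices to prove the following. Given positive edge lengths with sum $1$, there is a $K\in\mathcal K$ such that

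$$
\sum_{u,u'}K(u,u')\operatorname{dist}(u,u')\le C\psi(s),\tag{4.7}
$$

where dist is the length of a shortest path.

For a terminal $u$, let $R_s(u)$ be the smallest radius of a closed ball about $u$ containing at least $s$ terminals. Write $R=R_s$. This function is positive, and $|R(u)-R(u')|\le\operatorname{dist}(u,u')$. Put

$$
\Theta(s)=\sum_{u\in U}R_s(u),\qquad\Theta(1)=0.
$$

*Step 1: the left side of (4.7) can be made at most $4\Theta(s)$.* Go through the terminals in increasing order of $R$. Declare $u$ a center if no earlier center lies within distance $2R(u)$ of it. Then assign each terminal $u$ to a nearest center, which is at distance at most $2R(u)$.

Distinct centers $v,v'$ are more than $2\max(R(v),R(v'))$ apart. So all terminals within distance $R(v)$ of a center $v$ are assigned to it, and every cell has at least $s$ elements. For the averaging matrix of this partition, the triangle inequality through the centers gives the bound $4\Theta(s)$.

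*Step 2: a consequence of (2.8).* Order the terminals uniformly at random. Assign each vertex $z$ of $G$ to the first terminal $v$ with $\operatorname{dist}(z,v)\le R(v)/4$, if there is one. Let $S_v$ be the set of vertices assigned to $v$. These sets are disjoint, and each contains at most $s-1\le N/2$ terminals. Put

$$
f_v(z)=\operatorname{dist}(z,V\setminus S_v).
$$

At most two of the functions $f_v$ change along a given edge, each by at most the length of that edge. By (2.8) and (4.6), a level set $\{f_v>a\}$, $a\ge0$, which contains $k$ terminals has at least $k/(C_1\psi(s))$ boundary edges. Therefore, for every ordering,

$$
2\ \ge\ \sum_v\sum_{zz'}|f_v(z)-f_v(z')|\ =\ \sum_v\int_0^\infty|\partial\{f_v>a\}|\,da\ \ge\ \frac1{C_1\psi(s)}\sum_v\sum_{u\in U}f_v(u),\tag{4.8}
$$

where $zz'$ runs over the edges.

*Step 3: a recursion for $\Theta$.* Choose an integer $\Gamma\ge2$ with $C_1(2/\Gamma)^{1/4}\le1/20$, and put $k=\lceil s/\Gamma\rceil<s$. Call a terminal $u$ regular if $R_k(u)\le R(u)/10$. The other terminals contribute at most $10\,\Theta(k)$ to $\Theta(s)$.

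Let $u$ be regular, and let $v$ be the first terminal in the open ball of radius $R(u)$ about $u$. This ball contains fewer than $s$ terminals. Hence $\operatorname{dist}(u,v)\le R(u)/10$ with probability at least $k/s\ge1/\Gamma$. Suppose that this occurs, and let $z$ be any vertex within distance $R(u)/10$ of $u$. Then

$$
\operatorname{dist}(z,v)\le R(u)/5\le R(v)/4,
$$

because $R(v)\ge9R(u)/10$. Any terminal $v'$ with $\operatorname{dist}(z,v')\le R(v')/4$ satisfies

$$
\operatorname{dist}(u,v')\le\frac{R(u)}{10}+\frac{R(u)+\operatorname{dist}(u,v')}4,
$$

and so lies in the open ball of radius $R(u)$ about $u$. Thus $v'$ does not precede $v$, and $z\in S_v$. It follows that $f_v(u)\ge R(u)/10$.

Taking expectations in (4.8), we find that the regular terminals contribute at most $20\Gamma C_1\psi(s)$ to $\Theta(s)$. Hence

$$
\Theta(s)\le10\,\Theta(k)+20\Gamma C_1\psi(s).
$$

If $s\le\Gamma$, then $\Theta(k)=0$. Otherwise $k\le2s/\Gamma$, and (4.6) gives $\psi(k)\le\psi(s)/20$. Induction on $s$ yields $\Theta(s)\le40\Gamma C_1\psi(s)$. Together with Step 1 this proves (4.7). $\square$

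**THEOREM 3** *Let $c>0$ and $\beta>1$. Suppose that every $G_n$ contains a $c\sqrt k\,(1+\log k)^\beta$-linked set of at least $cn$ vertices. Then for every $\varepsilon>0$ there are programs on $G_n$ such that $\liminf\sigma^2/n>0$ and*

$$
\limsup_{n\to\infty}\ \sup_x\Big|\mathbb P\Big(\frac{\mu-\mathbb E\mu}\sigma<x\Big)-\Psi(x)\Big|\le\varepsilon.\tag{4.9}
$$

*These programs have no integer variables, and their only random data are at most one uniformly distributed cost per block. The number of variables per block may grow with $n$. In particular, the sequence $G_n$ is not normal.*

*Proof.* Let $U$ be the linked set, $N=|U|\ge2$, and $L=\lfloor\log_2N\rfloor$. Apply Lemma 5 with $s=2^j$ for $1\le j<L$, and with $s=\lfloor N/2\rfloor+1\le2^L$ for $j=L$. We obtain matrices $K_1,\dots,K_L$ satisfying (4.1). By (4.6), the routing of $K_j$ has loads at most $C\,2^{j/2}j^{-\beta}$, where $C$ depends only on $c$ and $\beta$. Let $\mathcal R_j$ be its set of paths. Paths belonging to different routings are regarded as distinct. Choose $\tau$ by Lemma 4.

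Place the variables $x_u^0,\dots,x_u^L\in[-1,1]$ in the block of $u\in U$. For every $\gamma\in\mathcal R_j$ and every vertex $v$ on $\gamma$, place a variable $z_{\gamma,v}\in[-1,1]$ in the block of $v$. If $\gamma$ ends at $u'$, impose the constraint $z_{\gamma,u'}=x_{u'}^j$ within that block. Any block which is still empty receives a variable fixed at zero. We maximize

$$
\xi'x^0-\sum_{j=1}^Lt_j\Bigg\{\sum_{u\in U}\Big|x_u^{j-1}-\sum_{\substack{\gamma\in\mathcal R_j\\ \gamma\text{ starts at }u}}\pi_\gamma z_{\gamma,u}\Big|+\sum_{\gamma\in\mathcal R_j}\pi_\gamma\sum_{vv'\in\gamma}|z_{\gamma,v}-z_{\gamma,v'}|\Bigg\}.\tag{4.10}
$$

By the triangle inequality, the expression in braces is at least $\|x^{j-1}-K_jx^j\|_1$. Equality holds when $z_{\gamma,v}$ is constant along each path. Hence the optimum of (4.10) is exactly $\mu^*$.

Each absolute value in the first sum involves a single block. It can be represented there by an auxiliary variable in $[0,2]$ and two inequalities. Each absolute value in the second sum is the penalty for a pair of linking inequalities on an edge. Thus (4.10) has the form (1.1).

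The contribution of a block is at most $1+2\sum_jt_j$ in absolute value. The total penalty on an edge is at most

$$
2C\sum_jt_j\,2^{j/2}j^{-\beta}\le2C\tau\sum_{j=1}^\infty\frac{\sqrt{\log(j+1)}}{j^\beta}<\infty.
$$

Both quantities are bounded independently of $n$. Dividing the objective by a constant, we obtain a program on $G_n$ in the sense of § 2. Since $N\ge cn$, Lemma 4 gives the variance bound and (4.9). For $\varepsilon<0.09$, (4.9) excludes (2.7). $\square$

The same lemma shows that the iterated logarithm in Theorem 2 is of the right order.

**THEOREM 4** *There is a sequence of $M_n$-fragmentable graphs of bounded degree, with $M_n=O(\sqrt{\log\log n})$, which is not normal. For every $\varepsilon>0$ it carries linear programs with one variable per block which satisfy $\liminf\sigma^2/n>0$ and (4.9).*

*Proof.* We use the existence of expanders [22]. There are constants $d_0$ and $h>0$ such that, for every $m$, some graph on $m$ vertices has degrees at most $d_0$ and satisfies $|\partial S|\ge h|S|$ whenever $|S|\le m/2$.

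Take a complete binary tree with $N=2^L$ leaves. Replace each node of height $j$ by such an expander, called a hub, on

$$
m_j=\big\lceil2^{j/2}\sqrt{\log(j+2)}\,\big\rceil
$$

vertices. Thus a leaf remains a single vertex. Join the vertices of each hub, except the top one, to distinct vertices of its parent hub. The degrees are at most $d_0+3$. A hub of height $j$ and its descendants together have at most $C_22^j$ vertices, where $C_2=\sum_i2^{-i}m_i<\infty$. In particular $N\le n\le C_2N$.

Remove all edges with an end in a hub of height greater than $j$. The remaining components have at most $C_22^j$ vertices, and the number of edges removed is at most

$$
(d_0+3)\sum_{j<i\le L}2^{L-i}m_i\le Cn\,2^{-j/2}\sqrt{\log(L+2)}.
$$

For $C_2\le r<n$ we choose the largest $j$ with $C_22^j\le r$. For $r<C_2$ we remove all edges, and for $r\ge n$ none. This shows that the graph is $O(\sqrt{\log\log n})$-fragmentable.

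Choose $\tau$ by Lemma 4. Give each vertex a variable $x_v\in[-1,1]$, and maximize

$$
\sum_{u\text{ a leaf}}\xi_ux_u-\sum_{vv'}J_{vv'}|x_v-x_{v'}|.\tag{4.11}
$$

Here $J_{vv'}=2^{j-1}t_j/m_{j-1}\le\tau$ on edges between heights $j-1$ and $j$, and $J_{vv'}=3\tau/h$ on edges inside a hub. These weights are bounded, so after scaling (4.11) is a program in the sense of § 2.

Replace the variables of a hub by a median $\bar x$ of their values. By the expansion inequality, applied to level sets, the penalty inside the hub decreases by at least $3\tau\sum|x_v-\bar x|$. The other penalties increase by at most this amount. We may therefore take $x$ constant on every hub.

Let $U$ be the set of leaves, and let $K_j$ average over the leaves below each node of height $j$, with $K_0$ the identity. Then (4.1) holds, and (4.11) has become problem (4.2) with the additional conditions $x^j=K_jx^j$. These conditions do not alter the optimum. Indeed, $K_j^2=K_j$, $K_{j-1}K_j=K_j$, and averaging does not increase the norm $\|\cdot\|_1$. So replacing every $x^j$ by $K_jx^j$ does not decrease the objective in (4.2). The optimum of (4.11) is therefore $\mu^*$, and Lemma 4 applies. $\square$

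## 5 Application to particular structures

For a sequence $G_n$, consider those $\alpha\ge0$ for which there is a $c>0$ such that infinitely many $G_n$ contain a $ck^\alpha$-linked set of at least $cn$ vertices. Let $\alpha^*$ be their supremum, or zero if there are none.

**THEOREM 5** *Let $G_n$ be a sequence of graphs of bounded degree. If $\alpha^*<1/2$, the sequence is normal. If $\alpha^*>1/2$, it is not normal. Both cases occur for $\alpha^*=1/2$. If the graphs are planar, or more generally exclude a fixed minor, the sequence is normal and the corollary of § 3 applies to it.*

*Proof.* The first assertion follows from Theorem 1. The second follows from Theorem 3, applied to a subsequence.

A graph on $k$ vertices which excludes a fixed minor has a set of $O(\sqrt k)$ vertices whose removal leaves components of at most $2k/3$ vertices [23], [24]. Apply this repeatedly to all components with more than $r$ vertices, making each removed vertex a part by itself. Splitting a component of size $k$ costs $O(1/\sqrt k)$ edges per vertex. The sizes of the successive components containing a given vertex decrease geometrically, so the total cost is $O(n/\sqrt r)$. The graphs are thus $M$-fragmentable with $M$ fixed, and Theorem 2 and its corollary apply.

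In a cubic grid of dimension $p$ with equal sides, the whole vertex set is $ck^{1-1/p}$-linked for some $c>0$ [25]. Square grids therefore have $\alpha^*\ge1/2$. Since they are normal, $\alpha^*=1/2$.

The graphs of Theorem 4 are not normal, so for them $\alpha^*\ge1/2$. Given a set $U$ of at least $cn$ vertices, fragment the graph with $r=|U|/4$. Some union of parts contains between $|U|/4$ and $|U|/2$ vertices of $U$, and it has $O(\sqrt{n\log\log n})$ boundary edges. Hence $\alpha^*=1/2$ for these graphs as well. $\square$

Among graphs of bounded degree, paths, trees and planar networks are therefore normal, even with integer variables. Cubic grids of dimension at least three, and expanders, are not.

The size of separators alone does not decide the question. Replace every edge of a connected graph of bounded degree by a path whose length tends to infinity. For fixed $\eta$ and $k$, any set of $\eta n$ vertices then eventually has $k$ members on a subpath which can be cut off by two edges. Such a sequence is normal by Theorem 1, even if the original graphs were expanders.

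The results of § 3 also cover packing programs with rigid constraints,

$$
\mu=\max c'x,\qquad Ax\le b,\qquad0\le x_v\le1,\tag{5.1}
$$

where $A\ge0$, $b\ge0$, $0\le c_v\le1$, and any of the variables may be required to be integers. Take for $G$ the bipartite graph of rows and columns given by a fixed pattern containing the nonzero entries of $A$, with degrees at most $d$. Suppose that the columns, each together with its cost, and the components of $b$ are mutually independent. Let $\mu[S]$ be the optimum over those columns of $S$ all of whose neighboring rows lie in $S$. Setting to zero the variables affected by one vertex proves (2.1). Setting to zero those incident with $\partial S$ proves (2.2).

Finally, the results give a way of setting limits for the optimum. Suppose that the graph is planar, of bounded degree, and that $\sigma^2$ is of order $n$. By (3.5), $\sigma^2$ may be replaced by $\hat\sigma^2=\sum_P\operatorname{Var}\mu[P]$, where the size of the subprograms may grow arbitrarily slowly. If $\mu'$ is the optimum of one independently simulated instance, then

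$$
\mathbb P\big(|\mu-\mu'|<z\sqrt2\,\hat\sigma\big)\to2\Phi(z)-1,\qquad z>0.
$$

This requires neither small disturbances nor a stable basis. On a three-dimensional grid, by Theorem 3, the normal approximation itself needs further information about the coefficients.
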